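# Removing the √d Factor from Generalization Bounds for Linear Adversarial Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial metric learning fits a distance that must stay reliable when both points of a pair are perturbed. For linear models in dimension $d$, Wen et al. (2023) bound the generalization error on $n$ samples by $\widetilde O(\sqrt{d/n})$, where the factor $\sqrt d$ comes from discretizing the perturbation ball. This paper removes that factor. For every convex, permutation-invariant perturbation set, including all $\ell_r$-balls, we prove the rate $\widetilde O(n^{-1/2})$ under $\ell_p$-type weight constraints with $p\le2$. The hypothesis class is also larger and includes the Frobenius ball. For $\ell_r$ attacks and $1<p\le 2$, the bound depends on the dimension only through the norms of the weights, inputs and perturbations. For $p>2$ the rate is $\widetilde O(\min(n,d)^{1/2-1/p}n^{-1/2})$. Lower bounds show that these rates are optimal up to logarithms, and smooth losses admit the corresponding optimistic rates. The symmetry assumption cannot be dropped: for an attack norm within a constant factor of the Euclidean norm, the error is $\Omega(\sqrt{d/n}/\log^2d)$.

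## 1 Introduction

Without an adversary, a norm-constrained Mahalanobis distance generalizes at a rate governed by norms rather than by the number of features [Cao et al., 2016]. Wen et al. (2023) gave the first guarantees under pairwise perturbations. Their bound for linear models has an additional factor $\sqrt d$, which they attribute to the complexity of the perturbation ball. We ask whether this factor is a real cost of robustness.

There are two obstacles to removing it. First, for a vector-valued embedding the optimal attack has no closed form. Under $\ell_\infty$ perturbations it maximizes a convex quadratic over a cube. Second, in high dimension neither the perturbation ball nor the weight ball has a small net.

Our approach is to pass to the dual problem, in which the attack enters only through the support function of the perturbation set. If that set is permutation-invariant, the support function is determined by sums of largest coordinates. We show that all these sums can be recovered from a short code, built by sampling and rounding the features at several precisions. The contributions are as follows.

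- We prove high-probability bounds of order $\widetilde O(\kappa/\sqrt n)$, where $\kappa=\min(n,d)^{(1/2-1/p)_+}$. They hold for all Lipschitz losses and all convex permutation-invariant attacks, and they do not depend on the embedding dimension.
- For smooth losses we prove optimistic bounds of order $\widetilde O(\kappa^2/n)$.
- We show that $\kappa/\sqrt n$ is the correct worst-case order for every $p$ and every $\ell_r$ attack. We also show that the factor $\sqrt d$ returns for general norm attacks.

All results concern linear embeddings. We do not improve the bound of Wen et al. (2023) for nonlinear networks.

| Reference | Weight constraint | Perturbation set | Analysis tool | Learning bound |
|---|---|---|---|---|
| Wen et al. (2023) | sum of row norms | $\ell_r$-ball | net of perturbations | $\widetilde O(\sqrt{d/n})$ |
| Theorem 3 | Frobenius norm | $\ell_r$-ball | multilevel coding | $O(\log^7(n)/\sqrt n)$ |
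| Theorem 3 | Frobenius norm | convex, permutation-invariant | multilevel coding | $O(\log^7(nd)/\sqrt n)$ |
| Theorem 5 | either | $\ell_r$-ball | construction | $\Omega(1/\sqrt n)$ |
| Theorem 6 | either | some norm ball | construction | $\Omega(\sqrt{d/n}/\log^2d)$ |

Table 1: Generalization error of linear adversarial metric learning for $p=2$, with the weight norm and the Euclidean radii of inputs and perturbations held fixed.

## 2 Related Work

**Adversarial Metric Learning.** The closest work is Wen et al. (2023), whose setting we adopt. It extends to pairs the method of Mustafa et al. (2022), which augments the sample by a net of perturbations. Yang et al. (2020) analyze certified metric learning through algorithmic robustness. Adversarial contrastive learning is studied by Zou and Liu (2023), and Wen et al. (2024) improve the dependence on the number of negative samples. Cao et al. (2016) and Kozdoba and Mannor (2021) give norm-based bounds for metric learning without an adversary.

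**Adversarial Generalization.** For scalar linear predictors the attack is explicit, which leads to sharp bounds [Yin et al., 2019; Awasthi et al., 2020]. For networks, covering the weight space introduces powers of the width [Xiao et al., 2026]. Xiao et al. (2024) state a bound with logarithmic dimension dependence in terms of the entrywise $\ell_1$-norm of the weights. For a $d'\times d$ matrix, that norm can exceed the Frobenius norm by a factor $\sqrt{dd'}$. We know of no earlier bound for vector-valued linear embeddings that attains the non-adversarial rate under a Frobenius constraint for all $\ell_r$ attacks.

**Sources of the Techniques.** Approximating $v\mapsto\|Av\|_q$ by sampling rows is classical [Bourgain et al., 1989], and Li et al. (2019) study its bit complexity. Our code combines sampling with randomized rounding [Raghavan and Thompson, 1987] and multilevel telescoping [Giles, 2008]. It uses the variational formula for tail sums of Rockafellar and Uryasev (2000). The reduction of symmetric convex functions to sums of largest coordinates is standard majorization theory [Marshall et al., 2011]. Lemma 1 is a variant of known chaining arguments [Rudelson, 1999; Srebro et al., 2010], written in the square-root form emphasized by Zhou et al. (2023). The new technical results are Lemma 2 and Theorem 1.

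## 3 Preliminaries

This section fixes the notation and the learning problem, and then states the structural results behind the bounds.

### 3.1 Notations

We write $p^*$ for the conjugate of $p\in[1,\infty]$, $B_2^k$ for the Euclidean unit ball of $\mathbb R^k$, and $u_+=\max(u,0)$. For a matrix $W$ with columns $W_i$, let $\|W\|_{q,p}=\|(\|W_i\|_q)_i\|_p$. For a vector $a$, let $a_{>m}$ be its part after the first $m$ coordinates. Let $T_s(a)$ be the sum of its $s$ largest entries, with $T_0=0$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\widetilde O$ hides powers of $\log(nd)$.

### 3.2 Adversarial Metric Learning

Let $(x_i,y_i)_{i=1}^n$, $n\ge2$, be i.i.d. labelled samples with $x_i\in\mathbb R^d$ and $\|x_i\|_{p^*}\le X$, where $X>0$. Let $\tau(y,y')=1$ if $y=y'$, and $\tau(y,y')=-1$ otherwise. Given a loss $\ell:\mathbb R\to\mathbb R_+$ and a nonempty compact convex perturbation set $\mathcal B\subset\mathbb R^d$, the adversarial loss of $W\in\mathbb R^{d'\times d}$ is

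$$\ell_{adv}((x,y),(x',y');W)=\max_{\theta,\theta'\in\mathcal B}\ell\Big(\tau(y,y')\big(1-\|W(x+\theta-x'-\theta')\|_2^2\big)\Big).$$

The empirical risk $\widetilde{\mathcal E}_n(W)$ is its average over the $n(n-1)$ ordered pairs of distinct samples. The expected risk is $\widetilde{\mathcal E}(W)=\mathbb E\widetilde{\mathcal E}_n(W)$.

Except in Theorem 6, we assume that **$\mathcal B$ is invariant under permutations of the coordinates**. Examples are $\ell_r$-balls, their intersections, and one-sided boxes. Put

$$\varepsilon_p=\max_{\theta\in\mathcal B}\|\theta\|_{p^*},\qquad R=2(X+\varepsilon_p).$$

For the $\ell_r$-ball of radius $\varepsilon$ we have $\varepsilon_p=\varepsilon\max(1,d^{1-1/p-1/r})$.

**Definition 1** ($\ell_\infty$-covering number). *For a function class $\mathcal G$ and a list $S$ of $m$ points, $\mathcal N_\infty(\mathcal G,\upsilon,S)$ is the least number of $\ell_\infty$-balls of radius $\upsilon$ in $\mathbb R^m$ that cover the restrictions of $\mathcal G$ to $S$.*

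The next lemma is used both to construct the code and to control the generalization error. We apply it only to continuously parametrized classes, so all suprema are measurable.

**Lemma 1.** *Let $\mathcal G$ consist of functions with values in $[0,B]$. Suppose that $\log\mathcal N_\infty(\mathcal G,\upsilon,S)\le E^2/\upsilon^2$ for every list $S$ of $m$ points and every $\upsilon\ge E/\sqrt m$. Let $\widehat{\mathbb E}$ be the average over $m$ i.i.d. points. Then, with probability at least $1-\delta$,*

$$\sup_{g\in\mathcal G}\Big|\sqrt{\widehat{\mathbb E}g^2}-\sqrt{\mathbb Eg^2}\Big|\le C\,\frac{E\log(2m)+B\sqrt{\log(2/\delta)}}{\sqrt m}.$$

*The same holds if $\mathcal G$ consists of functions of pairs, $m=\lfloor n/2\rfloor$, and $\widehat{\mathbb E}$ averages over all ordered pairs of distinct members of an i.i.d. sample of size $n$.*

The proof is in *Appendix A*. For $M=2^J$ with $J\ge1$, define the convex set

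$$\Omega_M=\{a\in\mathbb R^M:\ \|a\|_1\le1,\ \ \|a_{>m}\|_2\le m^{-1/2}\text{ for all }m\ge1\}.$$

**Lemma 2.** *For every $N$, the $N\times M$ matrices with rows in $\Omega_M$ can be partitioned into at most $\exp(CMJ^3)$ cells such that any $A,A'$ in the same cell satisfy*

$$|T_s(Av)-T_s(A'v)|\le CJ^{5/2}\sqrt{Ns/M}\qquad\text{for all }v\in B_2^M,\ 0\le s\le N.$$

Let $\mathcal A_p$ be the set of $d\times M$ matrices whose rows have the form $\rho_ia_i$, with $a_i\in\Omega_M$, $\rho_i\ge0$ and $\|\rho\|_p\le1$. The following result takes the place of a net of perturbations.

**Theorem 1.** *Let $h:\mathbb R^d\to\mathbb R$ be convex, permutation-invariant and $1$-Lipschitz for $\|\cdot\|_p$. Put $L_M=\log(edM)$. Then $\mathcal A_p$ can be partitioned into at most $\exp(CML_M^4)$ cells such that any $A,A'$ in the same cell satisfy*

$$\sup_{v\in B_2^M}|h(Av)-h(A'v)|\le C\min(d,M)^{(1/2-1/p)_+}\frac{L_M^4}{\sqrt M}.$$

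*If $p\le2$ and $h$ is a multiple of an $\ell_q$-norm, $1\le q\le\infty$, the same holds with $L_M=\log(eM)$.*

Lemma 2 and Theorem 1 are proved in *Appendix B*.

## 4 The Generalization Bounds for Adversarial Metric Learning

We first treat Lipschitz losses and then smooth losses. Throughout this section,

$$\kappa=\min(n,d)^{(1/2-1/p)_+},\qquad L=\log(end).$$

### 4.1 Linear Metric Learning Model

Wen et al. (2023) constrain the sum of the $\ell_p$-norms of the $d'$ weight vectors. In our orientation this is $\|W^\top\|_{p,1}\le\Lambda$. We use the class

$$\mathcal W_p=\begin{cases}\{W:\|W\|_{2,p}\le\Lambda\},&1\le p\le2,\\ \{W:\|W^\top\|_{p,1}\le\Lambda\},&2<p\le\infty.\end{cases}$$

Since $\|W\|_{2,p}\le\|W\|_{1,p}\le\|W^\top\|_{p,1}$, this class contains theirs, and $\|W\|_{2,p}\le\Lambda$ holds on $\mathcal W_p$ for every $p$. The class $\mathcal W_2$ is the Frobenius ball, and $\mathcal W_1$ is the group-lasso ball.

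Let $K=\mathcal B-\mathcal B$, and define

$$D_W^+(z)=\max_{\theta\in K}\|W(z+\theta)\|_2^2,\qquad D_W^-(z)=\min_{\theta\in K}\|W(z+\theta)\|_2^2,\qquad h(u)=\frac1R\max_{\theta\in K}\langle u,\theta\rangle.$$

This $h$ satisfies the hypotheses of Theorem 1. Both extreme distances have a dual form in which the attack appears only through $h$.

**Lemma 3.** *Let $M=2^J$. For each $W\in\mathcal W_p$ there are $\lambda\in[0,1]^M$ and $A\in\mathcal A_p$, whose $k$-th column has $\ell_p$-norm at most $1/k$, such that for all $\|z\|_{p^*}\le2X$,*

$$\left|\frac{D_W^\pm(z)}{\Lambda^2R^2}-\max_{v\in B_2^M}\Big\{\frac2R\langle Av,z\rangle\pm2h(Av)-\sum_k\lambda_kv_k^2\Big\}\right|\le\frac1M.$$

The proof is in *Appendix C.1*. Covering the three terms separately bounds the covering number of $\mathcal L_{adv}=\{\ell_{adv}(\cdot,\cdot;W):W\in\mathcal W_p\}$.

**Theorem 2.** *Let $\ell$ be $\xi$-Lipschitz and let $E=C\xi\Lambda^2R^2\kappa L^6$. For every list $S$ of at most $n$ labelled pairs with inputs of $\ell_{p^*}$-norm at most $X$, and every $\upsilon\ge E/\sqrt n$,*

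$$\log\mathcal N_\infty(\mathcal L_{adv},\upsilon,S)\le E^2/\upsilon^2.$$

*If $\mathcal B$ is an $\ell_r$-ball and $1<p\le2$, one may replace $(\kappa,L)$ by $(\sqrt{p^*},\log(en))$.*

The proof is in *Appendix C.2*. Together with Lemma 1, it gives the main result.

**Theorem 3.** *Let $\ell$ be $\xi$-Lipschitz, and suppose that the functions in $\mathcal L_{adv}$ are bounded by $b$. With probability at least $1-\delta$, every $W\in\mathcal W_p$ satisfies*

$$\big|\widetilde{\mathcal E}(W)-\widetilde{\mathcal E}_n(W)\big|\le C\,\frac{\xi\Lambda^2(X+\varepsilon_p)^2\,\kappa L^7}{\sqrt n}+Cb\sqrt{\frac{\log(2/\delta)}n}.$$

*If $\mathcal B$ is an $\ell_r$-ball, $1\le r\le\infty$, and $1<p\le2$, one may replace $(\kappa,L)$ by $(\sqrt{p^*},\log(en))$.*

The proof is in *Appendix C.3*.

**Remark 1.** Let $\chi=\max(1,d^{1-1/p-1/r})$, and let $X_r$ bound the $\ell_r$-norm of the inputs. The complexity term in Theorem 3 of Wen et al. (2023) is

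$$\widetilde O\Big(\xi\Lambda^2\chi(X_r+\varepsilon)^2\sqrt{d/n}\Big).$$

In our bound one can take $X+\varepsilon_p=\chi(X_r+\varepsilon)$. In the regime $1/p+1/r\ge1$ that they recommend, $\chi=1$, so Theorem 3 replaces $\sqrt d$ by $\kappa$, which equals $1$ for $p\le2$. If $p\le2$ and $\chi>1$, the gain is $\sqrt d/\chi$, a positive power of $d$ unless $(p,r)=(2,\infty)$. We make no comparison when $p>2$ and $\chi>1$. Our logarithmic factor is larger and is not optimized, so the gain applies once $d$ exceeds a power of $\log n$.

**Remark 2.** The display in their theorem divides the complexity term by $n$. We read it with $\sqrt n$, the order given in their abstract and Table 1. The literal reading would make the coefficient of $n^{-1/2}$ independent of the class. Theorem 5 below rules this out: take $p=\infty$, $\varepsilon=0$ and $\Lambda X=1/2$, and apply the bound to the hinge loss truncated at $1$ and to one minus that loss.

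**Remark 3.** Enlarging the class is a separate gain. If $W$ has $d'$ rows of equal length, then $\|W^\top\|_{2,1}^2=d'\|W\|_F^2$. For such metrics under $\ell_2$ attacks, the total improvement is a factor $d'\sqrt d$, up to logarithms.

### 4.2 Optimistic Bounds

Suppose now that $\sqrt\ell$ is $\zeta$-Lipschitz. This follows from the self-bounding condition

$$|\ell(u)-\ell(u')|\le\zeta\max(\ell(u),\ell(u'))^{1/2}|u-u'|$$

of Reeve and Kabán (2020). It also holds for nonnegative losses with a Lipschitz derivative [Srebro et al., 2010].

**Theorem 4.** *Let $\sqrt\ell$ be $\zeta$-Lipschitz and let $\mathcal L_{adv}$ be bounded by $b$. With probability at least $1-\delta$, every $W\in\mathcal W_p$ satisfies*

$$\widetilde{\mathcal E}(W)-\widetilde{\mathcal E}_n(W)\le2\sqrt{\Psi\,\widetilde{\mathcal E}_n(W)}+\Psi,\qquad \Psi=C\,\frac{\zeta^2\Lambda^4R^4\kappa^2L^{14}+b\log(2/\delta)}n.$$

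*The replacement of $(\kappa,L)$ in Theorem 3 is valid here as well.*

The proof is in *Appendix C.3*.

**Remark 4.** For $p\le2$, a metric with zero adversarial training loss has risk $\widetilde O(1/n)$. The optimistic bound of Wen et al. (2023, Theorem 6) involves powers of $\log|\tilde S|$, where the augmented sample $\tilde S$ has size exponential in $d$. Theorem 4 has no such term.

## 5 Lower Bounds

We now examine the sharpness of these results. Both lower bounds hold already for the class of Wen et al. (2023). Write

$$\mathrm{Gap}_n=\mathbb E\sup_{\|W^\top\|_{p,1}\le\Lambda}\big|\widetilde{\mathcal E}(W)-\widetilde{\mathcal E}_n(W)\big|.$$

### 5.1 The Effect of the Regularizer

**Theorem 5.** *Let $\ell(u)=(1-u)_+$, let $\mathcal B$ be an $\ell_r$-ball of radius $\varepsilon\ge0$, and let $d\ge2$ and $n\ge8$. There is a distribution with $\|x\|_{p^*}\le X$ such that*

$$\mathrm{Gap}_n\ge c\,\Lambda^2\,\frac{\min(n,d)^{(1/2-1/p)_+}X^2+\varepsilon_p^2}{\sqrt n}.$$

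The proof is in *Appendix D.1*.

**Remark 5.** For the hinge loss one can take $b=2+\Lambda^2R^2$. Hence, when $\Lambda R\ge1$, Theorem 3 is tight up to logarithms in $n,d,\Lambda,X$ and $\varepsilon$ for all $p\le2$. For $p>2$ it is tight whenever, in addition, $\varepsilon_p\le X$.

### 5.2 The Effect of Symmetry

**Theorem 6.** *Let $p=2$, $X=1$, $\Lambda=1/3$ and $\ell(u)=\min(1,(-u)_+)$. For all sufficiently large $d$ and all $d'\ge\lceil100\log d\rceil$, there are a distribution and a convex body $\mathcal B=-\mathcal B$ with $\frac18B_2^d\subset\mathcal B\subset\frac12B_2^d$ such that*

$$\mathrm{Gap}_n\ge\frac{c}{\log^2d}\sqrt{\frac dn}\qquad\text{for all }n\ge d.$$

The proof is in *Appendix D.2*.

**Remark 6.** Up to a constant change of scale, this body has the same covering numbers as the Euclidean ball. Therefore no argument that uses only the radius and covering numbers of the perturbation set can prove Theorem 3.

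## 6 Conclusions

For linear metrics and convex permutation-invariant attacks, the adversary affects the generalization bound only through the enlarged input radius and logarithmic factors. The resulting rates are optimal up to logarithms, while general norm attacks can cost a further $\sqrt d$. The optimal logarithmic factors and the case of nonconvex perturbation sets remain open.

## Appendix

Besides textbook inequalities, the proofs use two published facts.

**Fact 1** [Zhang, 2002, Theorem 4]. Let $2\le s<\infty$, and let $S$ consist of $m$ vectors of $\ell_s$-norm at most $b_0$. The class $\mathcal H=\{\langle w,\cdot\rangle:\|w\|_{s^*}\le a_0\}$ satisfies

$$\log_2\mathcal N_\infty(\mathcal H,\upsilon,S)\le36(s-1)\frac{a_0^2b_0^2}{\upsilon^2}\log_2\big(2\lceil4a_0b_0/\upsilon+2\rceil m+1\big).$$

**Fact 2** (Hardy–Littlewood–Pólya and Rado; see [Marshall et al., 2011]). If $u,u'\in\mathbb R^N$ satisfy $T_s(u)\le T_s(u')$ for all $s$, with equality at $s=N$, then $u$ is a convex combination of coordinate permutations of $u'$.

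## A Proof of Lemma 1

**Chaining.** Fix $m$ points and identify each $g$ with its vector of values. Put $\upsilon_l=B2^{-l}$. Let $l^*$ be the largest $l$ such that $l=0$ or $\upsilon_l\ge(E+B)/\sqrt m$. Then $l^*\le\log_2m$ and $\upsilon_{l^*}\le2(E+B)/\sqrt m$.

For $1\le l\le l^*$, take a minimal $\upsilon_l$-cover and replace each centre $w$ by $(w-\upsilon_l)_+$. Each $g$ then has an approximation $g^l$ with $0\le g^l\le g\le g^l+2\upsilon_l$ coordinatewise. Set $g^0=0$. With squares taken coordinatewise,

$$\|(g^l)^2-(g^{l-1})^2\|_2\le8\upsilon_l\|g\|_2,\qquad \|g^2-(g^{l^*})^2\|_1\le4\upsilon_{l^*}\|g\|_1\le8(E+B)\|g\|_2.$$

There are at most $\exp(2E^2/\upsilon_l^2)$ pairs $(g^l,g^{l-1})$. Let $\sigma_i$ be independent uniform signs and let $u\ge1$. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-u}$, all $l$ and $g$ satisfy

$$\Big|\sum_i\sigma_i\big((g_i^l)^2-(g_i^{l-1})^2\big)\Big|\le8\upsilon_l\|g\|_2\sqrt{2(2E^2/\upsilon_l^2+u+l)}.$$

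Summing over $l$ gives, for all $g$,

$$\Big|\sum_i\sigma_ig_i^2\Big|\le\Theta\|g\|_2,\qquad\Theta=C\big(E\log(2m)+B\sqrt u\big).\tag{1}$$

**Symmetrization.** Let $g$ and $g'$ be the value vectors of one function on two independent samples. Swap the $i$-th points whenever $\sigma_i=-1$, obtaining vectors $f$ and $f'$. Applying (1) to both samples, with probability at least $1-4e^{-u}$ we have, uniformly over the class,

$$\big|\|f\|_2^2-\|f'\|_2^2\big|\le\Theta(\|g\|_2+\|g'\|_2)\le\sqrt2\,\Theta(\|f\|_2+\|f'\|_2).$$

The last step uses $\|g\|_2^2+\|g'\|_2^2=\|f\|_2^2+\|f'\|_2^2$. Swapping preserves the joint law, so $\sup|\|g\|_2-\|g'\|_2|\le\sqrt2\Theta$ with the same probability.

For a fixed function, $V=\|g'\|_2^2$ satisfies $\mathbb E(\sqrt V-\sqrt{\mathbb EV})^2\le\operatorname{Var}(V)/\mathbb EV\le B^2$, the case $\mathbb EV=0$ being trivial. Thus $|\sqrt V-\sqrt{\mathbb EV}|\le2B$ with probability at least $3/4$.

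Let $\Delta$ be the supremum in the lemma. Conditioning on the first sample gives $\Pr(\sqrt m\Delta>\sqrt2\Theta+2B)\le6e^{-u}$. Hence, for a suitable absolute $C_1$, the variable

$$Y=\frac{(\sqrt m\Delta-C_1E\log(2m))_+}{C_1B}$$

satisfies $\Pr(Y^2>u)\le6e^{-u}$ for all $u\ge0$. So $\mathbb Ee^{Y^2/2}\le7$, and Markov's inequality proves the first claim.

**Pairs.** Following Hoeffding (1963), write the average over all pairs as the mean, over permutations $\pi$, of the average over the $m$ independent pairs $(\pi(2i-1),\pi(2i))$. Let $\Delta_\pi$ and $Y_\pi$ be the corresponding variables. The triangle inequality in $L_2$ over $\pi$ gives

$$\sqrt m\Delta\le\sqrt m\,(\operatorname{mean}_\pi\Delta_\pi^2)^{1/2}\le C_1E\log(2m)+C_1B(\operatorname{mean}_\pi Y_\pi^2)^{1/2}.$$

By Jensen's inequality, $\mathbb E\exp(\operatorname{mean}_\pi Y_\pi^2/2)\le7$. Markov's inequality completes the proof. ∎

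## B Proofs of the Structural Results

### B.1 Proof of Lemma 2

The code stores many coarsely rounded rows and few finely rounded rows. Put $\gamma_j=2^{-j}$ and $\beta=2J+2$.

**Step 1: rounding.** Fix $a\in\Omega_M$ and set $Q_0=0$. For $1\le j\le J$, round each coordinate of $a$, independently and without bias, to an adjacent multiple of $\mu=\gamma_j/\beta$. Call the result $Q$. Set $Q_j=Q$ if $\|Q\|_1\le3$, and $Q_j=0$ otherwise.

Each coordinate of $|Q|/\mu$ is a fixed nonnegative integer plus a Bernoulli variable. Hence $\mathbb E\exp(\|Q\|_1/\mu)\le\exp(2\|a\|_1/\mu)$, and so $\Pr(\|Q\|_1>3)\le e^{-1/\mu}\le e^{-\beta}$. For fixed $v\in B_2^M$, Hoeffding's inequality gives $\Pr(|\langle Q-a,v\rangle|>\gamma_j)\le2e^{-2\beta^2}$. Since $3Je^{-\beta}\le1/M$, for each fixed $v$ the event

$$|\langle Q_j-a,v\rangle|\le\gamma_j\quad\text{for all }0\le j\le J\tag{2}$$

has probability at least $1-1/M$.

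If $Q_j\ne0$, then $\|Q_j-a\|_2^2\le\|Q_j-a\|_\infty\|Q_j-a\|_1\le4\gamma_j/\beta\le\gamma_j$. Also $\|a_{>2^j}\|_2\le\sqrt{\gamma_j}$. Therefore every possible value $q$ of $Q_{j-1}$ or $Q_j$ satisfies

$$\|q\|_2\le3,\qquad\|q_{>2^j}\|_2\le3\sqrt{\gamma_j}.\tag{3}$$

**Step 2: telescoping the hinge.** Let $\psi(u)=\min(u_+,u_+^2)$. Then $(u-1)_+\le\psi(u)\le u_+$, the function $\psi$ is $2$-Lipschitz, and $\sqrt\psi$ is $1$-Lipschitz. For $v\in B_2^M$ and $t\in[-1,1]$, define

$$\varphi_j=\gamma_j\,\psi\Big(\frac{\langle Q_j,v\rangle-t}{\gamma_j}-4\Big),\qquad g_j=\min\Big\{\varphi_j,\ \operatorname{clip}_{[\gamma_j,9\gamma_j]}(\varphi_j-\varphi_{j-1})\Big\}\quad(j\ge1),$$

where clip denotes projection onto the interval. We always have $\varphi_0=0$ and $0\le g_j\le9\gamma_j$.

Put $u=\langle a,v\rangle-t\in[-2,2]$. On the event (2),

$$(u-6\gamma_j)_+\le\varphi_j\le(u-3\gamma_j)_+.$$

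Since $\gamma_{j-1}=2\gamma_j$, this gives $0\le\varphi_j-\varphi_{j-1}\le9\gamma_j$. On the same event, $g_j=\varphi_j-\varphi_{j-1}$. This is immediate if $\varphi_{j-1}=0$. If $\varphi_{j-1}>0$, then $u>6\gamma_j$, so the argument of $\psi$ in $\varphi_j$ exceeds $1$. Hence $\varphi_j\ge u-5\gamma_j\ge\varphi_{j-1}+\gamma_j$, and the clipping is inactive.

Let $G_j(a)=\mathbb Eg_j$, with the expectation taken over the rounding. It follows that

$$0\le G_j(a)\le9\gamma_j,\qquad G_j(a)\le9\gamma_j/M\quad\text{if }u\le0,\tag{4}$$

$$u-6\gamma_k-\frac2M\le\sum_{j=1}^kG_j(a)\le u_++\frac9M\qquad(0\le k\le J).\tag{5}$$

**Step 3: sampling.** Let $A$ have rows $a_1,\dots,a_N$. At level $j$, draw $m=M2^{-j}$ independent copies of $(Q_{j-1},Q_j)$, each from a uniformly chosen row with fresh rounding. Let $\widehat S_j(v,t)$ be the sample average of $g_j$. Its mean is $S_j(v,t)=\frac1N\sum_iG_j(a_i)$.

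We verify the hypothesis of Lemma 1, with $E=C\sqrt J$, for the functions $\sqrt{g_j}$ indexed by $(v,t)$. If each of $\langle Q_j,v\rangle$, $\langle Q_{j-1},v\rangle$ and $t$ changes by at most $\epsilon$, then $\sqrt{g_j}$ changes by at most $4\epsilon/\sqrt{\gamma_j}$.

Let $\upsilon\ge M^{-1/2}$. If $\upsilon\ge3\sqrt{\gamma_j}$, one centre suffices. Otherwise $2^j\le9/\upsilon^2$, and we take $\epsilon=\upsilon\sqrt{\gamma_j}/4\ge1/(4M)$. We combine two covers.

- Approximate $t$ within $\epsilon$, and the first $2^j$ coordinates of $v$ within Euclidean distance $\epsilon/6$. By the volumetric bound, the logarithm of the number of choices is at most $C2^jJ\le CJ/\upsilon^2$.
- Approximate the contribution of the remaining coordinates to all $2m$ inner products within $\epsilon/2$. By (3) and Fact 1, the logarithm of the number of choices is at most $CJ\gamma_j/\epsilon^2\le CJ/\upsilon^2$.

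By (3), every inner product is then approximated within $\epsilon$, as required.

Lemma 1 with $\delta=1/2$ shows that at each level there is a sample for which

$$\sup_{v,t}\Big|\sqrt{\widehat S_j}-\sqrt{S_j}\Big|\le\eta\,2^{j/2},\qquad\eta=C_2J^{3/2}/\sqrt M,\tag{6}$$

where $C_2\ge1$ is absolute. Fix such samples and call them the *code* of $A$.

The vector $\beta2^jQ_j$ has integer entries and $\ell_1$-norm at most $3\beta2^j$. So it takes at most $(2M+1)^{3\beta2^j}$ values. The logarithm of the number of codes is therefore at most $6\beta MJ\log(2M+1)\le CMJ^3$. The cells are the sets of matrices with a common code.

**Step 4: decoding.** Fix $v$ and $s$, and put $\alpha=s/N$. If $\alpha<\eta^2$, then $|T_s(Av)|/N\le\alpha\le\eta\sqrt\alpha$ for every $A$, and the claim follows.

Otherwise choose $k$ with $2^k\le\sqrt\alpha/\eta<2^{k+1}$. Then $0\le k\le J$ and $1/M\le\eta\sqrt\alpha\le\alpha$. The number

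$$\widehat T=\min_{|t|\le1}\Big\{\alpha t+\sum_{j=1}^k\widehat S_j(v,t)\Big\}$$

depends on $A$ only through its code.

For an upper bound, let $t$ be the $s$-th largest entry of $Av$. At most $s$ entries exceed $t$, and

$$\alpha t+\frac1N\sum_i(\langle a_i,v\rangle-t)_+=\frac{T_s(Av)}N.$$

By (4), $S_j\le9\gamma_j(\alpha+1/M)\le18\gamma_j\alpha$. By (6), for $j\le k$,

$$\widehat S_j\le S_j+2\eta\sqrt{18\alpha}+\eta^22^j\le S_j+10\eta\sqrt\alpha.$$

With (5), this gives $\widehat T\le T_s(Av)/N+(10J+9)\eta\sqrt\alpha$.

For a lower bound, let $t\in[-1,1]$ be arbitrary and let $I$ index $s$ largest entries of $Av$. Put $S_j'=\frac1N\sum_{i\in I}G_j(a_i)$. By (4), $S_j'\le\min(S_j,9\gamma_j\alpha)$. Hence (6) gives

$$\widehat S_j\ge\Big(\sqrt{S_j'}-\eta2^{j/2}\Big)_+^2\ge S_j'-6\eta\sqrt\alpha.$$

By (5),

$$\alpha t+\sum_{j=1}^kS_j'\ge\frac{T_s(Av)}N-\alpha\Big(6\gamma_k+\frac2M\Big)\ge\frac{T_s(Av)}N-14\eta\sqrt\alpha.$$

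Thus $|\widehat T-T_s(Av)/N|\le CJ\eta\sqrt\alpha$. Two matrices with the same code have the same $\widehat T$, which proves the lemma. ∎

### B.2 Proof of Theorem 1

**Blocks.** Permuting the rows does not change $h(Av)$. So we sort the rows of each matrix so that $\rho_1\ge\dots\ge\rho_d$, which gives $\rho_i\le i^{-1/p}$. Split the indices into the at most $1+\log_2d$ blocks $I=\{i\le d:2^l\le i<2^{l+1}\}$.

If a block has $N$ elements, the submatrix $N^{1/p}A_I$ has rows in $\Omega_M$. Apply Lemma 2 to each block and take the common refinement. This gives at most $\exp(CML_M^4)$ cells.

**Majorization within a block.** Let $A,A'$ share a cell. Fix $v$ and a block, and put $u=N^{1/p}A_Iv$ and $u'=N^{1/p}A'_Iv$. Their entries lie in $[-1,1]$. Lemma 2, applied to $v$ and $-v$, gives

$$|T_s(\pm u)-T_s(\pm u')|\le\omega(s):=\min\big(2s,\eta_1\sqrt{Ns}\big),\qquad\eta_1=CJ^{5/2}/\sqrt M\ge M^{-1/2}.$$

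Let $\Delta=T_N(u)-T_N(u')$. Since $T_s(u)=T_N(u)+T_{N-s}(-u)$,

$$T_s(u)-T_s(u')\le\phi(s):=\min\{\omega(s),\ \Delta+\omega(N-s)\}.$$

The function $\phi$ is concave, with $\phi(0)=0$ and $\phi(N)=\Delta$. So the numbers $f_i=\phi(i)-\phi(i-1)$ are nonincreasing. Let $u'^\downarrow$ be the nonincreasing rearrangement of $u'$. Then $T_s(u'^\downarrow+f)=T_s(u')+\phi(s)$. By Fact 2, $u$ is a convex combination of permutations of $u'^\downarrow+f$.

Concavity also gives

$$-\frac{\omega(N-i+1)}{N-i+1}\le\frac{\phi(N)-\phi(i-1)}{N-i+1}\le f_i\le\frac{\phi(i)}i\le\frac{\omega(i)}i.$$

Therefore $\|f\|_\infty\le2$ and $\|f\|_2\le\eta_2\sqrt N$, where $\eta_2=\eta_1\sqrt{2\log(ed)}$. For $p\le2$ we get $N^{-1/p}\|f\|_p\le\eta_2$. For $p>2$, interpolation and $\eta_2\ge M^{-1/2}$ give

$$N^{-1/p}\|f\|_p\le\min\big(N^{1/2-1/p}\eta_2,\ 2\eta_2^{2/p}\big)\le2\min(d,M)^{1/2-1/p}\eta_2.$$

**Combining the blocks.** The vector $Av$ is a convex combination of permutations of the concatenation of the vectors $N^{-1/p}(u'^\downarrow+f)$. The convexity, invariance and Lipschitz property of $h$ give

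$$h(Av)\le h(A'v)+\sum_{\text{blocks}}N^{-1/p}\|f\|_p.$$

Exchanging $A$ and $A'$ proves the first claim.

**Removing $d$ for $\ell_q$-norms.** Let $p\le2$ and $h=c_0\|\cdot\|_q$. Then $0\le c_0\le1$, $\|\rho\|_2\le1$ and $c_0\|\rho\|_q\le1$. Put $N=M^4$.

For $q\le4$ and any random vector $a\in\Omega_M$, symmetrization and contraction show that some $\bar a_1,\dots,\bar a_N\in\Omega_M$ satisfy

$$\sup_{v\in B_2^M}\Big|\frac1N\sum_l|\langle\bar a_l,v\rangle|^q-\mathbb E|\langle a,v\rangle|^q\Big|\le\frac{16}{\sqrt N}.\tag{7}$$

Indeed, $|\cdot|^q$ is $4$-Lipschitz on $[-1,1]$, and the linear class has Rademacher complexity at most $N^{-1/2}$. An error of $16/\sqrt N$ in a $q$-th power causes an error of at most $16/\sqrt M$ in its $q$-th root.

Call row $i$ *light* if $\rho_i\le\vartheta:=N^{-1/2}$. At most $N$ rows are not light. We define a matrix $\bar A$ and a function $\bar h$ in three cases.

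- If $q\le2$, apply (7) to the vector that equals $a_i$ with probability $(c_0\rho_i)^q$ and is $0$ otherwise. Let $\bar A$ have rows $\vartheta\bar a_l$, and let $\bar h=N^{1/2-1/q}\|\cdot\|_q$ on $\mathbb R^N$.
- If $2<q<4$, apply (7) to the vector that equals $a_i$ with probability $\rho_i^q/\vartheta^{q-2}$ for light $i$ and is $0$ otherwise. Replace the light rows by the $N$ rows $\vartheta\bar a_l$. This changes $\|Av\|_q^q$ by at most $16\vartheta^{q-2}/\sqrt N$.
- If $q\ge4$, delete the light rows. This changes $\|Av\|_q$ by at most $(\sum_{\text{light}}\rho_i^4)^{1/4}\le\sqrt\vartheta=1/M$.

In the last two cases, pad with zeros to $2N$ rows and let $\bar h=c_0\|\cdot\|_q$.

In every case $|h(Av)-\bar h(\bar Av)|\le16/\sqrt M$ for all $v$. The function $\bar h$ is homogeneous, is $1$-Lipschitz for $\|\cdot\|_2$, and does not depend on $A$. The matrix $\bar A/\sqrt2$ belongs to $\mathcal A_2$ in dimension at most $2M^4$. Apply the first claim in that dimension, and assign $A$ to the cell of $\bar A/\sqrt2$. ∎

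## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 3

We first find an orthogonal matrix $O$ and a factorization

$$OW=\Lambda\operatorname{diag}(\sqrt\lambda)V,\qquad\lambda_1\ge\lambda_2\ge\dots\ge0,\quad\sum_k\lambda_k\le1,\quad\|Vz\|_2\le\|z\|_{p^*}\ \text{for all }z.\tag{8}$$

Put $\rho_i=\|W_i\|_2/\Lambda$, so that $\|\rho\|_p\le1$.

For $p\le2$, let $P=\operatorname{diag}(\rho_i^{1-p/2})$, with $P=I$ if $p=2$. Hölder's inequality gives $\|Pz\|_2\le\|z\|_{p^*}$. Write $W=\Lambda FP$, where the columns of $F$ have lengths $\rho_i^{p/2}$. Then $\|F\|_F\le1$, and the singular value decomposition of $F$ gives (8).

For $p>2$, let $O$ sort the rows $w_k$ by decreasing $\ell_p$-norm. Put $\lambda_k=\|w_k\|_p/\Lambda$, and let $V$ have rows $w_k/(\Lambda\sqrt{\lambda_k})$, with zero rows kept at zero. These rows have $\ell_p$-norm $\sqrt{\lambda_k}$, so (8) holds.

In both cases $\lambda_k\le1/k$. Keep the first $M$ rows in (8), padding with zeros if necessary. Write the result as $\overline W=\Lambda\Sigma V$, where $\Sigma=\operatorname{diag}(\sqrt{\lambda_k})_{k\le M}$. For $\|u\|_{p^*}\le R$,

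$$0\le\|Wu\|_2^2-\|\overline Wu\|_2^2\le\Lambda^2R^2/M.$$

Set $A=V^\top\Sigma^2=\overline W^\top\Sigma/\Lambda$. Each row of $V$ has $\ell_p$-norm at most $1$, so the $k$-th column of $A$ has $\ell_p$-norm at most $1/k$. The $i$-th row of $A$ lies in $\rho_i\Sigma B_2^M$. Moreover $\Sigma B_2^M\subset\Omega_M$, by Cauchy–Schwarz and $\lambda_k\le1/k$. Thus $A\in\mathcal A_p$.

For $\theta\in K$, the vector $v_0=V(z+\theta)/R$ lies in $B_2^M$. Hence

$$\frac{\|\overline W(z+\theta)\|_2^2}{\Lambda^2R^2}=\max_{v\in B_2^M}\big\{\|\Sigma v_0\|_2^2-\|\Sigma(v-v_0)\|_2^2\big\}=\max_{v\in B_2^M}\Big\{\frac2R\langle Av,z+\theta\rangle-\sum_k\lambda_kv_k^2\Big\}.$$

Maximizing over $\theta$ gives the formula for $D^+$. The last expression in braces is affine in $\theta$ and concave in $v$, and both domains are compact and convex. The minimax theorem and $K=-K$ give the formula for $D^-$. ∎

### C.2 Proof of Theorem 2

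By repeating pairs, assume that $S$ has exactly $n$ pairs. Let $z_1,\dots,z_n$ be their input differences divided by $R$, so that $\|z_l\|_{p^*}\le1$. Fix a power of two $M$ with $2\le M\le n$, and attach $(\lambda,A)$ to each $W$ by Lemma 3. We partition $\mathcal W_p$ in three ways.

**The quadratic term.** Round each $\lambda_k$ down to a multiple of $1/M$. This gives at most $(M+1)^M$ cells. Within a cell, $\sum_k\lambda_kv_k^2$ varies by at most $1/M$.

**The support function.** Use the partition of Theorem 1. For an $\ell_r$-ball, $h$ is a multiple of $\|\cdot\|_{r^*}$, so the second claim of that theorem applies when $p\le2$.

**The linear term.** For each $k$ we cover the vectors $(\langle w,z_l\rangle)_{l\le n}$ with $\|w\|_p\le1/k$.

If $p\le2$, let $s=\min(p^*,2+\log d)$ and $\kappa_0=\sqrt s$. Then $\|w\|_{s^*}\le1/k$ and $\|z_l\|_s\le e$.

If $p>2$, let $s=2$ and $\kappa_0=\kappa$. We rescale coordinates, preserving the inner products, so that $\|w\|_2\le1/k$ and $\|z_l\|_2\le\kappa$. For $d\le n$, use $w/\kappa$ and $\kappa z_l$. For $d>n$, put $\mu_i=\frac1n\sum_l|z_{li}|^{p^*}$, discard the coordinates with $\mu_i=0$, and use

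$$\tilde w_i=\mu_i^{1/2-1/p}w_i,\qquad\tilde z_{li}=\mu_i^{1/p-1/2}z_{li}.$$

Since $\sum_i\mu_i\le1$, Hölder's inequality gives $\|\tilde w\|_2\le\|w\|_p$. Since $\mu_i\ge|z_{li}|^{p^*}/n$, we have $\tilde z_{li}^2\le n^{1-2/p}|z_{li}|^{p^*}$, and so $\|\tilde z_l\|_2\le\kappa$.

In all cases, Fact 1 gives a cover at scale $\kappa_0/\sqrt{kM}$ whose size has logarithm at most $C(M/k)\log(en)$. Use it for the $k$-th column of $A$, for each $k\le M$. This gives at most $\exp(CM\log^2(en))$ cells. Within a cell,

$$\max_l\|(A-A')^\top z_l\|_2\le2\kappa_0\sqrt{\log(eM)/M}.$$

**Conclusion.** For either permitted choice of $(\kappa,L)$, the common refinement has at most $\exp(CML^4)$ cells. By Lemma 3, within a cell both $D_W^+$ and $D_W^-$ vary by at most $C\Lambda^2R^2\kappa L^4/\sqrt M$ on every pair of $S$.

Since $K$ is connected, the adversarial loss of a pair equals

$$\max_{D\in[D_W^-,D_W^+]}\ell(\tau(1-D)).$$

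This is $\xi$-Lipschitz in the two endpoints for the maximum norm. So the loss varies by at most $\Gamma/\sqrt M$ within a cell, where $\Gamma=C_3\xi\Lambda^2R^2\kappa L^4$ and $C_3\ge1$.

If $\upsilon\ge\Gamma$, one centre suffices, because $0\le D_W^\pm\le\Lambda^2R^2$. Otherwise let $M$ be the least power of two with $M\ge\Gamma^2/\upsilon^2$. Take $E=C_4\Gamma L^2$ with $C_4$ large. Then $\upsilon\ge E/\sqrt n$ ensures $M\le n$, and the logarithm of the number of cells is at most $E^2/\upsilon^2$. ∎

### C.3 Proofs of Theorems 3 and 4

Increasing transformations commute with the maximum over perturbations.

For Theorem 4, the function $\sqrt{\ell_{adv}}$ is therefore the adversarial loss associated with the $\zeta$-Lipschitz loss $\sqrt\ell$. Theorem 2 and the pairwise form of Lemma 1, with $B=\sqrt b$, give

$$\sqrt{\widetilde{\mathcal E}(W)}\le\sqrt{\widetilde{\mathcal E}_n(W)}+\sqrt\Psi$$

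for all $W$, with probability at least $1-\delta$. Squaring proves Theorem 4.

For Theorem 3, we may assume $b>0$. The loss $\sqrt{\ell+b}$ is $\xi/(2\sqrt b)$-Lipschitz, and its adversarial version is bounded by $\sqrt{2b}$. The same two results give

$$\Big|\sqrt{\widetilde{\mathcal E}(W)+b}-\sqrt{\widetilde{\mathcal E}_n(W)+b}\Big|\le C\,\frac{\xi\Lambda^2R^2\kappa L^7/\sqrt b+\sqrt{b\log(2/\delta)}}{\sqrt n}.$$

Multiply by the sum of the two square roots, which is at most $2\sqrt{2b}$. ∎

## D Proofs of the Lower Bounds

Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$. If $Y$ is a sum of independent centred variables bounded by $1$, with total variance $\nu\ge1/4$, then $\mathbb EY^4\le\nu+3\nu^2\le7\nu^2$. Hence

$$\mathbb E|Y|\ge\sqrt{\nu/7}.\tag{9}$$

Also, for $n\ge8$, a $\mathrm{Binomial}(n,1/2)$ variable lies in $[n/4,3n/4]$ with probability at least $1/2$.

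### D.1 Proof of Theorem 5

It suffices to obtain each of the two terms from some distribution. We use matrices with a single nonzero row $w$. The adversarial hinge loss of a similar pair is then $(|\langle w,x-x'\rangle|+2\varepsilon\|w\|_{r^*})^2$.

**The term in $X^2$.** Let $m=1$ if $p\le2$, and $m=\min(d-1,n)$ otherwise. Let $e_0,\dots,e_m$ be distinct coordinate vectors. Make all labels equal. With probability $1/2$ let $x=0$. Otherwise let $x=\frac X2(e_0+\varsigma e_I)$, with independent uniform $\varsigma\in\{\pm1\}$ and $I\in\{1,\dots,m\}$. For $\sigma\in\{\pm1\}^m$, put

$$w_\sigma=\frac\Lambda2\Big(e_0+m^{-1/p}\sum_i\sigma_ie_i\Big).$$

Then $\|w_\sigma\|_p\le\Lambda$. For nonzero $x$ we have $\langle w_\sigma,x\rangle=a(1+m^{-1/p}\varsigma\sigma_I)\ge0$, where $a=\Lambda X/4$. Neither $H=2\varepsilon\|w_\sigma\|_{r^*}$ nor $\widetilde{\mathcal E}(w_\sigma)$ depends on $\sigma$.

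Replacing $\sigma$ by $-\sigma$ changes the loss only on pairs with exactly one zero input. Let $n_0$ count the zero inputs, and let $Y_i$ be the sum of the signs $\varsigma$ over the nonzero samples with $I=i$. Then

$$\widetilde{\mathcal E}_n(w_\sigma)-\widetilde{\mathcal E}_n(w_{-\sigma})=\frac{8n_0\,a(a+H)\,m^{-1/p}}{n(n-1)}\sum_i\sigma_iY_i.$$

The supremum in $\mathrm{Gap}_n$ is at least half the maximum of this expression over $\sigma$. Given $n_0\in[n/4,3n/4]$, each $Y_i$ has variance $(n-n_0)/m\ge1/4$. So (9) yields $\mathrm{Gap}_n\ge ca^2m^{1/2-1/p}/\sqrt n$. This is the required term, since $m\ge\min(n,d)/2$ when $p>2$.

**The term in $\varepsilon_p^2$.** Let $x=0$ and $y\sim\mathrm{Bernoulli}(1/4)$. Choose $w$ with $\|w\|_p=\Lambda$ and $\varepsilon\|w\|_{r^*}=\Lambda\varepsilon_p$. Similar pairs have loss $4\Lambda^2\varepsilon_p^2$ under $w$ and loss $0$ under the zero matrix. Dissimilar pairs have loss $2$ under both.

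Let $\hat\pi$ be the fraction of similar pairs. Comparing the two matrices gives $\mathrm{Gap}_n\ge2\Lambda^2\varepsilon_p^2\,\mathbb E|\hat\pi-\mathbb E\hat\pi|$. The variance of a U-statistic is at least that of its linear projection, so

$$\operatorname{Var}\hat\pi\ge\frac4n\operatorname{Var}\big(\Pr(y'=y\mid y)\big)=\frac3{16n}.$$

Changing one label changes $\hat\pi$ by at most $2/n$. McDiarmid's inequality therefore bounds its fourth central moment by $C/n^2$. Thus $\mathbb E|\hat\pi-\mathbb E\hat\pi|\ge c/\sqrt n$. ∎

### D.2 Proof of Theorem 6

**The perturbation set.** Put $m=\lfloor d/100\rfloor$ and $k=\lceil100\log d\rceil$, and write $\mathbb R^d=\mathbb R^k\oplus\mathbb R^{d-k}$. We need unit vectors $z_1,\dots,z_m\in\mathbb R^k$ and linear isometries $U_\sigma:\mathbb R^k\to\mathbb R^{d-k}$, indexed by $\sigma\in\{0,1\}^m$, such that

$$|\langle U_\sigma z_i,U_{\sigma'}z_j\rangle|\le1/4\qquad\text{whenever }(\sigma,i)\ne(\sigma',j).\tag{10}$$

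Choose them independently and uniformly. Two independent uniform unit vectors in $\mathbb R^N$ have inner product exceeding $1/4$ in absolute value with probability at most $2e^{-N/32}$. So (10) fails with probability at most $2m^2e^{-k/32}+2m^24^me^{-(d-k)/32}$, which is less than $1$ for large $d$.

Define

$$K=\operatorname{conv}\Big(\tfrac14B_2^d\cup\{\pm(0,U_\sigma z_i):\sigma\in\{0,1\}^m,\ \sigma_i=1\}\Big),\qquad\mathcal B=K/2.$$

Then $\mathcal B-\mathcal B=K$, and $\mathcal B$ satisfies the stated inclusions.

**The distribution and the metrics.** Give mass $1/2$ to the input $0$ with label $0$. Give mass $1/(2m)$ to each input $(z_i,0)$ with label $1$. Since $\Lambda R\le1$, all perturbed squared distances are at most $1$. Hence similar pairs have loss $0$, and a dissimilar pair containing $(z_i,0)$ has loss $1-D_W^-((z_i,0))$.

Let $W_\sigma=a(I_k,\ U_\sigma^\top)$ with $a=1/(3\sqrt2k)$, padded with zero rows. Then $\|W_\sigma^\top\|_{2,1}=1/3$.

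If $\sigma_i=1$, the perturbation $-(0,U_\sigma z_i)$ gives $D^-_{W_\sigma}((z_i,0))=0$.

If $\sigma_i=0$, then (10) gives $|\langle(z_i,U_\sigma z_i),\theta\rangle|\le1/2$ on the generators of $K$, and hence on all of $K$. So $\langle z_i,W_\sigma((z_i,0)+\theta)\rangle\ge a/2$ for every $\theta\in K$. It follows that $D^-_{W_\sigma}((z_i,0))\ge a^2/4$.

**The gap.** Let $n_0$ and $n_i$ count the inputs $0$ and $(z_i,0)$. Put $\hat\pi_i=2n_0n_i/(n(n-1))$ and $\pi_i=\mathbb E\hat\pi_i$. The generalization errors of $W_\sigma$ and of the zero matrix differ by

$$\sum_i(\hat\pi_i-\pi_i)\,D^-_{W_\sigma}((z_i,0)).$$

Choose $\sigma_i=0$ exactly when $\hat\pi_i>\pi_i$. This gives

$$\mathrm{Gap}_n\ge\frac{a^2}8\sum_i\mathbb E(\hat\pi_i-\pi_i)_+=\frac{a^2}{16}\sum_i\mathbb E|\hat\pi_i-\pi_i|.$$

Condition on a value $n_0\in[n/4,3n/4]$. Then $n_i$ is binomial with variance at least $n/(8m)\ge1$. By (9), for every constant $t$,

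$$\mathbb E|n_i-t|\ge\tfrac12\mathbb E|n_i-\mathbb En_i|\ge c\sqrt{n/m}.$$

Removing the conditioning gives $\mathbb E|\hat\pi_i-\pi_i|\ge c/\sqrt{nm}$. Therefore

$$\mathrm{Gap}_n\ge ca^2\sqrt{\frac mn}\ge\frac c{\log^2d}\sqrt{\frac dn}.\qquad∎$$
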